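# Sparse and Private Matrix Multiplication: The Trade-Off Ends at $4z+1$ Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secret sharing lets a main node recover a matrix product from $2z+1$ workers while hiding the inputs from any $z$ of them, but the shares are dense. Sparse secret sharing obtains smaller shares at the price of leakage. We determine when this price must be paid. We consider schemes that encode the two inputs separately, given public side information, and decode exactly and linearly. Encoders and workers are otherwise arbitrary.

If $4z$ responses suffice, perfect privacy forces an upload as large as two dense matrices. For $n\times n$ matrices over a fixed field with i.i.d. entries of density $n^{-\gamma}$, $0<\gamma<1$, any polynomial saving then leaks a constant fraction of the inputs. With $4z+1$ responses, all matrices with at most $\rho n$ non-zero entries per row and column can be multiplied with perfect privacy, using an $O(\sqrt{\rho\log n})$ fraction of the dense upload and schoolbook work.

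For $2z+1$ to $4z$ responses, we also characterize the trade-off for every input distribution and every function with boundedly many output symbols. Over a fixed field, revealing a rectangle on which the function has low rank and then applying Shamir's scheme is optimal, up to a factor $2+\eta$ in leakage and a constant factor in upload. Neither the factor $2$ nor the bound $4z$ can be improved.

**Index Terms.** Private matrix multiplication, sparse secret sharing, recovery threshold, colluding workers, information leakage.

## I. Introduction

A main node wants untrusted workers to multiply two private matrices. The standard solution shares every entry with Shamir's scheme [2], [3]. Any $z$ workers learn nothing, and any $2z+1$ responses determine the product. However, each worker receives dense matrices even if the inputs are sparse.

Bitar, Egger, Wachter-Zeh and Xhemrishi [1] made the shares sparse by accepting some leakage. They optimized this trade-off for entrywise sharing of i.i.d. matrices with $z=1$, and obtained a multiplication scheme that needs three responses. They left open collusions, correlated entries and the privacy gained by shuffling.

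Behind these problems lies a more basic one. Does the trade-off belong to private multiplication itself, or only to a particular way of encoding? We show that the answer depends on the number of responses, and we locate the transition exactly.

*Related work:* Sparsity and leakage in coded computing are also studied in [4], [5]. Interactive protocols for sparse products appear in [6].

Our model is a form of additive homomorphic secret sharing [7]. There, multiplying two secrets requires more than $2z$ servers regardless of share size [8]. For one secret unit vector, private information retrieval and distributed point functions show that an honest majority is necessary and sufficient for short, information-theoretically private shares [9]–[11]. We show that an honest majority is not enough when two compressed inputs must be multiplied.

Our construction combines two known ideas: low-degree encodings of unit vectors [9] and expander-based batch codes [12]. Lemma 2 is in the spirit of the entropy bound for two-query locally decodable codes [13]. For general distributions we use the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [14], [15]. The closest published relatives of our Proposition 1 are the theorem of Cohen and Zakharov on moderate doubling in $\mathbb F_2^n$ [16] and an asymmetric statement with superconstant losses [17].

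*Contributions:* For separately encoded, linearly decoded schemes, we find the smallest number of responses that allows perfect privacy with small shares. Take a fixed, large enough field and densities $\rho=o(1/\log n)$. Each compressed factor then costs exactly $z$ more workers.

| Factors whose upload is $o(n^2)$ | Responses necessary and sufficient |
|---|---|
| none | $2z+1$ (known) |
| one | $3z+1$ |
| both | $4z+1$ |

Below these thresholds we prove a leakage bound for every $z$. It survives secret shuffling, and it is asymptotically attained for $z=1$ with four workers. For arbitrary distributions and boundedly many output symbols, we show that up to $4z$ responses achieve little more than $2z+1$.

*Organization:* Sections II and III give the notation and the problem. Section IV states the results. Section V proves the converses for sparse matrices, and Section VI gives the construction. Section VII treats general distributions, and Section VIII concludes. The appendix contains the longer proofs.

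## II. Notation

Logarithms are binary and random variables take finitely many values. The field $\mathbb F_q$ has characteristic $p$. We write $[n]=\{1,\dots,n\}$ and $X_S=(X_i)_{i\in S}$. For a subspace $E\subseteq\mathbb F_q^n$, its orthogonal complement under the standard bilinear form is $E^\perp$. A *rectangle* is a Cartesian product of two sets.

## III. Problem Formulation

The main node holds $(A,B)$ and wants $f(A,B)\in\mathbb F_q^m$. Our main example is $f(A,B)=AB$.

**Definition 1 (Scheme).** A scheme with $N$ workers and recovery threshold $K\le N$ consists of public side information $\Pi$ and shares $(X_i,Y_i)$, $i\in[N]$, with the following properties.

1. *Separate encoding:* Given $\Pi$, the tuples $(A,X_{[N]})$ and $(B,Y_{[N]})$ are independent.
2. *Linear decoding:* For every set $\mathcal K$ of $K$ workers, there are functions $G_i$ such that almost surely
$$f(A,B)=\sum_{i\in\mathcal K}G_i(\Pi,X_i,Y_i).$$

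The *upload* is $h=h_A+h_B$, where $h_A=\sum_iH(X_i\mid\Pi)$ and $h_B=\sum_iH(Y_i\mid\Pi)$. A set $S$ of workers observes $O_S=(\Pi,X_S,Y_S)$. The *leakage* against $z$ colluding workers is
$$\varepsilon=\max_{|S|\le z}I(A,B;O_S).$$

The function $G_i$ combines an arbitrary computation by worker $i$ with a linear map applied by the main node. Polynomial codes with independent masks for the two inputs, including that of [1, Sec. VII-A], fit this definition. Some restriction on decoding is needed. Otherwise the workers could return shares of the compressed inputs and leave the multiplication to the main node.

Entropy is a generous measure of size. An $n\times n$ share of density $\tau$ has entropy $O(n^2\tau\log(q/\tau))$. Our converses therefore cover sparse shares and any other shares with short descriptions.

**Remark 1 (Shuffling).** Keeping $\Pi$ secret lowers the leakage by at most $H(\Pi)$. For the three random permutations proposed in [1, Sec. VIII], this is at most $3n\log n$ bits.

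## IV. System Model and Main Results

### A. Sparse Matrices

Here $f(A,B)=AB$ for $n\times n$ matrices, with $n\ge2$. For $1\le d\le n$, let $\mathcal S_d$ be the set of matrices with at most $d$ non-zero entries in every row and column. In the *i.i.d. model of density $\rho$*, all entries of $A$ and $B$ are independent. Each is zero with probability $1-\rho$ and otherwise uniform on $\mathbb F_q^*$.

**Theorem 1.** Let $(A,B)$ have support $\mathcal S_d\times\mathcal S_d$, and consider a scheme with $\varepsilon=0$. If $K\le4z$, then $h\ge2n^2\log q$. If $K\le3z$, then already $h_A\ge2n^2\log q$.

**Theorem 2.** Consider the i.i.d. model with $\rho n\ge1$. Suppose that $K\le4z$ and $h\le\sigma n^2$, or that $K\le3z$ and $h_A\le\sigma n^2$. Then
$$\varepsilon\ge\frac{\rho n^2}{2}\left[\Big(1-\frac1{\sqrt{\rho n}}\Big)\log\frac1{\rho+\sigma}-6\right].$$

**Theorem 3.** Let $4z+1\le N<q$ and $\rho=d/n$. There is a scheme with $K=4z+1$ that has $\varepsilon=0$ for every distribution on $\mathcal S_d\times\mathcal S_d$.

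- Each worker receives $O(n^2\sqrt{\rho\log n})$ symbols and performs $O(n^3\sqrt{\rho\log n})$ operations.
- The main node performs $O(n^2(\log^2n+Nz))$ operations.

If $B$ is arbitrary and is shared densely, then $K=3z+1\le N<q$ suffices, with the same bounds on the work and on the shares of $A$.

**Corollary 1.** Fix $q>N\ge K$, $z$, $0<\gamma<1$ and $0<\theta<1/2$. In the i.i.d. model with $\rho=n^{-\gamma}$, let $\varepsilon^\star$ be the infimum of the leakage over schemes with $h\le\rho^\theta n^2$. As $n\to\infty$:

1. If $K\le4z$, then $\varepsilon^\star\ge(\theta/4-o(1))\,H(A,B)$. This is tight for $z=1$ and $N=K=4$.
2. If $K\ge4z+1$, then $\varepsilon^\star=o(1)$ bits.

### B. General Distributions and Functions

Now let $f$ be any function from a product of finite sets to $\mathbb F_q^m$. On a rectangle of inputs, each coordinate of $f$ defines a matrix over $\mathbb F_q$. The *rank* of the rectangle is the sum of the ranks of these $m$ matrices.

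If $A$ and $B$ are independent given $T$, their conditional support is a rectangle, whose rank we denote by $r_T$. Define
$$\Gamma(D)=\inf\{I(A,B;T):\ A,B\text{ independent given }T,\ \ \mathbb E\,r_T\le D\}.$$

**Theorem 4.** Let $(A,B)$ have any joint distribution.

1. Let $2z+1\le N<q$. Every $T$ allowed in the definition of $\Gamma(D)$ gives a scheme with $K=2z+1$, upload at most $2ND\log q$, and leakage $I(A,B;T)$.
2. For every $\eta>0$ there is a constant $C=C(p,\eta)$ such that every scheme with $K\le4z$ satisfies
$$\Gamma\big(m(Ch+2)\big)\le(2+\eta)\,\varepsilon.$$

For fixed $q$, $N$ and $m$, one function $\Gamma$ thus governs the whole range $2z<K\le4z$. This covers inner products, and matrix products with fixed outer dimensions, with arbitrarily correlated entries.

## V. Converses for Sparse Matrices

### A. Every Scheme Contains Two One-Time Pads

Suppose $K\le4z$. Partition a set of $K$ workers into four groups $S_1,\dots,S_4$ of size at most $z$, some possibly empty.

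**Lemma 1.** Let $f$ be bilinear. For every value $\pi$ of $\Pi$, there are subspaces $W_A,W_B$ of the input spaces with $f(W_A,W_B)=0$, and maps $u,v,u',v'$, such that given $\Pi=\pi$,
$$A\equiv u(X_{S_1})+v(X_{S_2})\pmod{W_A},$$
$$B\equiv u'(Y_{S_3})+v'(Y_{S_4})\pmod{W_B}.$$

*Proof.* Let $\Omega_A$ and $\Omega_B$ be the conditional supports of $(A,X_{[N]})$ and $(B,Y_{[N]})$. By separate encoding, the decoding identity holds for all $(s,t)\in\Omega_A\times\Omega_B$. Collecting its terms by group gives
$$f(A(s),B(t))=\sum_{g=1}^4F_g\big(X_{S_g}(s),Y_{S_g}(t)\big).\tag{1}$$

For $\alpha:\Omega_A\to\mathbb F_q$, let $\partial\alpha$ list the sums of $\alpha$ over all level sets of $X_{S_1}$ and over all level sets of $X_{S_2}$. Define $\partial\beta$ for $\beta:\Omega_B\to\mathbb F_q$ in the same way, using $Y_{S_3}$ and $Y_{S_4}$. Put
$$W_A=\Big\{\sum_s\alpha(s)A(s):\partial\alpha=0\Big\},\qquad W_B=\Big\{\sum_t\beta(t)B(t):\partial\beta=0\Big\}.$$

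Take $\partial\alpha=0$ and $\partial\beta=0$, multiply (1) by $\alpha(s)\beta(t)$, and sum. The terms $g=1,2$ vanish when summed over $s$, and the terms $g=3,4$ vanish when summed over $t$. Hence $f(W_A,W_B)=0$.

The linear map $\alpha\mapsto\sum_s\alpha(s)A(s)\bmod W_A$ vanishes on $\ker\partial$, so it is a linear function of $\partial\alpha$. If $\alpha$ is the indicator of $s$, then $\partial\alpha$ is the sum of two unit vectors, indexed by $X_{S_1}(s)$ and $X_{S_2}(s)$. Their images define $u$ and $v$. The argument for $B$ is the same. ∎

For matrix multiplication, let $E\subseteq\mathbb F_q^n$ be the span of the rows of all matrices in $W_A$. Since $W_AW_B=0$, all columns of matrices in $W_B$ lie in $E^\perp$.

*Proof of Theorem 1.* Fix $\pi$. Since $\varepsilon=0$, conditioning on $\pi$ does not change the law of $A$. Moreover, each of $U=u(X_{S_1})$ and $V=v(X_{S_2})$, taken modulo $W_A$, is independent of $A$. Thus $U$ has the law of $a-V$ for every $a\in\mathcal S_d$.

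The set $\mathcal S_d$ contains zero and additively generates all matrices. The law of $U$ is therefore translation invariant, so both $U$ and $V$ are uniform on the quotient by $W_A$. Each has entropy at least $n(n-\dim E)\log q$.

In the same way, each summand for $B$ has entropy at least $n\dim E\log q$. Adding the four bounds and averaging over $\pi$ proves the first claim. If $K\le3z$, take $S_4=\emptyset$. Then $v'$ is constant, which forces $E=0$ and proves the second claim. ∎

### B. Analysis of the Leakage

A summand of small entropy is predictable at most positions. Every non-zero entry of the secret makes a prediction fail for one of the two summands, and this failure reveals information.

**Lemma 2.** Let $A_1,\dots,A_M$ be i.i.d. over $\mathbb F_q$ with $\Pr(A_j\ne0)=\rho$. Suppose that $\Pi$ determines a set $P\subseteq[M]$, and that for $j\in P$,
$$A_j=u_j(\Pi,X)+v_j(\Pi,X')+w_j(\Pi,A_{<j}).$$
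If $\min\{H(X\mid\Pi),H(X'\mid\Pi)\}\le\sigma M$ and $\rho+\sigma\le1$, then
$$I(A;\Pi,X)+I(A;\Pi,X')\ge\mathbb E\,|\{j\in P:A_j\ne0\}|\,\log\frac1{\rho+\sigma}-3\rho M.$$

*Proof.* By symmetry, assume $H(X\mid\Pi)\le\sigma M$. Put $U_j=u_j$ and $V_j=v_j+w_j$ for $j\in P$, and $U_j=V_j=0$ otherwise. The history $\mathcal H_j=(\Pi,A_{<j},U_{<j})$ can be computed from $(\Pi,X,A_{<j})$. It can also be computed from $(\Pi,X',A_{<j})$, because $U_i=A_i-V_i$ on $P$.

Let $\hat u_j$ be the most likely value of $U_j$ given $\mathcal H_j$ and $A_j=0$, with $\hat u_j=0$ if that condition is impossible. Define the flags
$$\chi_j=\mathbf 1[U_j\ne\hat u_j],\qquad\chi'_j=\mathbf 1[V_j\ne-\hat u_j].$$
If $j\in P$ and $A_j\ne0$, at least one flag is raised. If $A_j=0$, the flags agree.

The error probability of a most likely guess is at most the entropy. Hence
$$\sum_j\Pr(\chi_j=1,A_j=0)\le\sum_jH(U_j\mid\mathcal H_j,A_j)\le H(X\mid\Pi)\le\sigma M.$$
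Both $\sum_j\mathbb E\chi_j$ and $\sum_j\mathbb E\chi'_j$ are therefore at most $(\rho+\sigma)M$.

Since the $A_j$ are independent,
$$I(A;\Pi,X)=\sum_jI(A_j;\Pi,X,A_{<j})\ge\sum_jI(A_j;\chi_j).$$
Let $\lambda=1/(\rho+\sigma)$. The Donsker–Varadhan inequality, with test function $\mathbf 1[A_j\ne0,\chi_j=1]\log\lambda$, gives
$$I(A_j;\chi_j)\ge\Pr(A_j\ne0,\chi_j=1)\log\lambda-\lambda\rho\,\mathbb E\chi_j\log e.$$
The same bounds hold for $X'$ and $\chi'_j$. Sum them over $j$ and use $2\log e<3$. ∎

*Proof of Theorem 2.* We may assume $\rho+\sigma\le1$. For each $\pi$, let $J$ be the set of positions that are the last non-zero position of some vector in $E^\perp$. Let $J'$ be the set of positions that are the first non-zero position of some vector in $E$. Then $|J|=n-\dim E$ and $|J'|=\dim E$. A common position would give two vectors with non-zero inner product, so $J$ and $J'$ partition $[n]$.

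For $j\in J$, choose a vector in $E^\perp$ whose last non-zero entry is a $1$ in position $j$. Multiplying the congruence for $A$ in Lemma 1 by this vector removes $W_A$. It expresses every entry of column $j$ in the form required by Lemma 2, if each row is read from left to right. Likewise, Lemma 2 applies to the rows of $B$ indexed by $J'$, if each column is read from bottom to top.

Let $a_j$ and $b_j$ count the non-zero entries of column $j$ of $A$ and row $j$ of $B$. Whatever the partition is, the number of non-zero entries covered is at least $\sum_j\min(a_j,b_j)$. Moreover,
$$\mathbb E\min(a_j,b_j)=\rho n-\tfrac12\mathbb E|a_j-b_j|\ge\rho n-\sqrt{\rho n}.$$
Writing $\Delta$ for the claimed lower bound, we obtain
$$I(A;O_{S_1})+I(A;O_{S_2})+I(B;O_{S_3})+I(B;O_{S_4})\ge2\Delta.\tag{2}$$

The inputs are independent, so $I(A;O_S)+I(B;O_S)\le\varepsilon$ whenever $|S|\le z$. Exchange $(S_1,S_2)$ with $(S_3,S_4)$ and add the two instances of (2). This gives $4\varepsilon\ge4\Delta$.

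If $K\le3z$, take $S_4=\emptyset$. Then Lemma 2 applies to $B$ without any bound on $h_B$. Sum (2) over the three cyclic orders of $S_1,S_2,S_3$ and use $I(B;\Pi)\le I(B;O_{S_g})$. This gives $6\varepsilon\ge6\Delta$. ∎

## VI. Sparse and Perfectly Private Multiplication

We write every matrix in $\mathcal S_d$ as a product of two matrices whose sparsity patterns are fixed in advance. These patterns reveal nothing about the input.

**Lemma 3.** Let $\rho=d/n$ satisfy $21\rho\ln n\le1$, and let $R=4nd$. There are rectangles $I_r\times J_r\subseteq[n]^2$, $r\in[R]$, such that:

1. $\sum_r(|I_r|+|J_r|)=O(n^2\sqrt{\rho\log n})$ and $\sum_r|I_r||J_r|=O(n^2\log n)$.
2. Any $t$ positions with at most $d$ in each row and column meet at least $2t$ of the rectangles.

The proof is in Appendix A.

**Construction 1.** Given $A\in\mathcal S_d$, use Hall's theorem to assign to each non-zero position $(i,j)$ its own rectangle $r$ containing it. Set $P_{ir}=A_{ij}$ and $Q_{rj}=1$, and set all other entries of $P\in\mathbb F_q^{n\times R}$ and $Q\in\mathbb F_q^{R\times n}$ to zero. Then $A=PQ$, and the factors are supported on the fixed patterns
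$$\{(i,r):i\in I_r\}\quad\text{and}\quad\{(r,j):j\in J_r\}.$$
Factor $B=P'Q'$ in the same way.

Share every entry of the four patterns, including the zero entries, with an independent Shamir polynomial of degree at most $z$. Worker $i$ receives the evaluations at its own point $\alpha_i\ne0$ and returns
$$P(\alpha_i)\,Q(\alpha_i)\,P'(\alpha_i)\,Q'(\alpha_i).$$

*Proof of Theorem 3.* If $21\rho\ln n>1$, ordinary Shamir sharing meets all the bounds. Otherwise, use Construction 1. Any $z$ workers see uniform symbols on fixed patterns, so $\varepsilon=0$. The responses are evaluations of a polynomial of degree at most $4z$ whose value at zero is $AB$. Sharing $B$ directly lowers this degree to $3z$.

Lemma 3 bounds the share size. A worker computes $P'(\alpha_i)Q'(\alpha_i)$ in $O(n^2\log n)$ operations. It then multiplies by $Q(\alpha_i)$ and $P(\alpha_i)$, using $O(n)$ operations per pattern entry.

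The matching problem at the main node has $O(n^2\log n)$ edges. Expansion by a factor of two gives augmenting paths of length $O(\log n)$, so the Hopcroft–Karp algorithm needs $O(\log n)$ phases. Sharing and interpolation take $O(Nzn^2)$ operations. ∎

*Proof of Corollary 1.* We have $H(A,B)=(2+o(1))\rho n^2\log(1/\rho)$, so Theorem 2 gives the lower bound.

For $K\ge4z+1$, take $d=\lceil2\rho n\rceil$. Both inputs lie in $\mathcal S_d$ except with probability at most $4ne^{-\rho n/3}$. In the exceptional case, publish both inputs in $\Pi$. Otherwise, apply Theorem 3. The inputs remain independent given $\Pi$, and the leakage is $H(\Pi)=o(1)$.

For $z=1$ and $N=K=4$, treat the exceptional case in the same way. Draw independent i.i.d. matrices $R_A,R_B$ of density $\tau=\rho^\theta/\log^2n$. A uniformly chosen worker, named in $\Pi$, multiplies $A+R_A$ by $B+R_B$.

The other three workers receive $R_A$, $R_B$ and the shares from Construction 1. The polynomials $P(x)Q(x)$ and $P'(x)Q'(x)$ have degree at most two. These three workers can therefore supply $R_AB+AR_B+R_AR_B$, which the main node subtracts. The upload is $o(\rho^\theta n^2)$.

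Given $\Pi$, only the chosen worker learns anything. Let $g(x)$ be the entropy of an entry of density $x$. By concavity,
$$I(A;A+R_A)\le n^2\big(g(\tau+\rho)-g(\tau)\big)\le\rho n^2\log(q/\tau),$$
and the same holds for $B$. Each worker is chosen with probability $1/4$, so $\varepsilon\le(\theta/4+o(1))H(A,B)$. ∎

## VII. Correlated Entries and General Functions

Lemma 2 needs independent entries. For a general distribution, cosets take the place of lists of suspicious positions.

Let $A$ take values in a finite $\mathbb F_p$-vector space. Define $\Lambda_A(D)$ as the minimum of $I(A;\mathcal C)$ over all random cosets $\mathcal C$ of subgroups such that $A\in\mathcal C$ almost surely and $\mathbb E\log|\mathcal C|\le D$. The subgroup may itself be random. The minimum exists by compactness.

**Proposition 1.** For every $\eta>0$ there is $C=C(p,\eta)$ with the following property. If $A=U+V$, with any dependence between $U$ and $V$, then
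$$\Lambda_A\big(C(H(U)+H(V))\big)\le(1+\eta)\big(I(A;U)+I(A;V)\big).$$

The proof is in Appendices B and C.

*Proof of Theorem 4.* For the first part, set $\Pi=T$. On the rectangle determined by $T$, factor each coordinate of $f$ as $\langle\phi_j(a),\psi_j(b)\rangle$, with total vector length $r_T$. Share these vectors with Shamir's scheme and let the workers return the inner products. Given $T$, any $z$ workers see uniform symbols, and $2z+1$ responses suffice.

For the second part, replace each input by its indicator vector and extend $f$ bilinearly. Let $\varepsilon_0=I(A,B;\Pi)$. Separate encoding gives, for each group,
$$I(A;X_{S_g}\mid\Pi)+I(B;Y_{S_g}\mid\Pi)\le\varepsilon-\varepsilon_0.$$
After exchanging $(S_1,S_2)$ with $(S_3,S_4)$ if necessary, we have
$$\sum_{g=1,2}I(A;X_{S_g}\mid\Pi)+\sum_{g=3,4}I(B;Y_{S_g}\mid\Pi)\le2(\varepsilon-\varepsilon_0).$$

For each $\pi$, apply Proposition 1 with $\eta/2$ to both congruences of Lemma 1. This gives a random coset $\mathcal C_A$ containing $A\bmod W_A$ and a random coset $\mathcal C_B$ containing $B\bmod W_B$. Draw them independently from $(\Pi,A)$ and $(\Pi,B)$, and put $T=(\Pi,\mathcal C_A,\mathcal C_B)$. Then $A$ and $B$ are independent given $T$, and
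$$I(A,B;T)\le\varepsilon_0+(2+\eta)(\varepsilon-\varepsilon_0)\le(2+\eta)\varepsilon.$$

The $\mathbb F_q$-span of a coset $\mathcal C$ has dimension at most $\log|\mathcal C|+1$. Hence $T$ determines subspaces $L_A,L_B$ with
$$A\in W_A+L_A,\qquad B\in W_B+L_B,\qquad\mathbb E[\dim L_A+\dim L_B]\le Ch+2.$$
Each coordinate of $f$ vanishes on $W_A\times W_B$. Its rank on $(W_A+L_A)\times(W_B+L_B)$ is therefore at most $\dim L_A+\dim L_B$. Thus $\mathbb E\,r_T\le m(Ch+2)$. ∎

**Remark 2 (Sharpness).** Let $A,B$ be independent and uniform on $[r]$, and choose $f:[r]^2\to\mathbb F_q$ at random. A fixed $k\times k$ submatrix has rank below $k/2$ with probability at most $2^{k-k^2/4}$. By a union bound, some $f$ has no such submatrix for any $k\ge16\log r$.

For this $f$, a rectangle of rank $D$ has a side of length at most $2D+16\log r$. Jensen's inequality gives
$$\Gamma(D)\ge\log r-\log(2D+16\log r).$$

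With $z=1$ and $N=K=4$, hand both inputs to one random worker. Then $h=2\log r$ and $\varepsilon=\frac12\log r$, so the factor $2$ in Theorem 4 cannot be lowered.

With $K=4z+1$ and $r$ a square, write each indicator vector as a tensor product of two vectors of length $\sqrt r$, and share the four vectors with Shamir's scheme. For fixed $q>N$, this gives $\varepsilon=0$ and $h=O(\sqrt r)$. Yet $\Gamma(O(\sqrt r))\ge\frac12\log r-O(1)$, so the bound $4z$ cannot be raised.

## VIII. Conclusion

For separately encoded, linearly decoded schemes, the conflict between small shares and privacy is unavoidable with up to $4z$ responses. With $4z+1$ responses, sparse matrices can be multiplied with perfect privacy and with savings in both upload and work.

Our converses do not cover decoding errors, arbitrary joint encoders, or decoders that depend on long secret keys. Theorem 4 loses a factor of the output length in the upload, so it does not give a matching characterization for large square products. We also do not know whether the $\sqrt\rho$ dependence in Theorem 3 is optimal for exactly $4z+1$ responses.

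## Appendix

### A. Proof of Lemma 3

Put each index into each $I_r$ and each $J_r$ independently with probability $\beta=\sqrt{21\ln n/(nd)}$. By assumption, $d\beta\le1$.

Fix $t\le nd$ positions as in the statement, and count those that fall in one rectangle. The mean is $\mu=t\beta^2$. The sum of the joint inclusion probabilities over ordered pairs of positions sharing a row or column, including equal pairs, is $\bar\Delta\le t\beta^2(1+2d\beta)\le3\mu$. By Janson's inequality [18, Thm. 2.18], the rectangle misses all $t$ positions with probability at most $e^{-\mu^2/\bar\Delta}\le e^{-t\beta^2/3}$.

If the positions meet fewer than $2t$ rectangles, then some $R-2t\ge2nd$ rectangles all miss them. Since $R\le n^4$, the second property fails with probability at most
$$\sum_{t\ge1}n^{2t}R^{2t}e^{-2nd\,t\beta^2/3}\le\sum_{t\ge1}n^{-4t}\le\frac1{15}.$$

The two sums in the first property have means $8n^2\sqrt{21\rho\ln n}$ and $84n^2\ln n$. Each exceeds four times its mean with probability at most $1/4$. All requirements therefore hold with positive probability. ∎

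### B. Tuples with Predictable Linear Combinations

Let $G$ be a finite $\mathbb F_p$-vector space. For $G$-valued $X,Y$ with independent copies $\tilde X,\tilde Y$, define
$$d[X;Y]=H(\tilde X-\tilde Y)-\tfrac12H(X)-\tfrac12H(Y).$$
We use two published results.

* **Polynomial Freiman–Ruzsa theorem** [15, Thm. 1.3]. There is $\kappa=\kappa(p)\ge1$ such that, for all $X,Y$, some subgroup $W$ satisfies $d[X;U_W]\le\kappa\,d[X;Y]$. Here $U_W$ is uniform on $W$.
* **Entropic Balog–Szemerédi–Gowers lemma** [14, Lemma A.2]. For jointly distributed $X,Y$ and $T=X+Y$,
$$\mathbb E_t\,d[(X\mid T=t);(Y\mid T=t)]\le3I(X;Y)+2H(T)-H(X)-H(Y).$$

Let a bar denote reduction modulo $W$. We have $d[X;U_W]=H(\bar X)+\frac12(\log|W|-H(X))$ and $H(X)\le H(\bar X)+\log|W|$. Consequently,
$$H(\bar X)\le2d[X;U_W],\qquad\log|W|\le H(X)+2d[X;U_W].\tag{3}$$
For any jointly distributed $X,X'$ we also have
$$H(\bar X')\le2H(\bar X)+H(X+X')-H(X\mid X').\tag{4}$$
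To see this, add the inequalities $H(\bar X+\bar X')\ge H(\bar X')-H(\bar X)$ and
$$H(X+X'\mid\bar X+\bar X')\ge H(X\mid\bar X,X')\ge H(X\mid X')-H(\bar X).$$

For a random tuple $M\in G^k$ and a fixed $c\in\mathbb F_p^k$, write $Mc=\sum_ic_iM_i$. Let $e(M)$ be the average of $H(Mc)$ over all $c$.

**Lemma 4.** There are a function $T$ of $M$ and subgroups $W_T$ such that $T$ determines every $M_i\bmod W_T$, and
$$H(T)+\mathbb E\log|W_T|\le48\kappa\,e(M).$$

*Proof.* If $e(M)=0$, then $M$ is constant and there is nothing to prove. Otherwise, for a function $T$ of $M$ and subgroups $W_T$, define
$$\mathrm{cost}=H(T)+\mathbb E\log|W_T|,\qquad\mathrm{gain}=e(M)-\mathbb E_t\,e(M\bmod W_t\mid T=t).$$
Both quantities are non-negative. We first find a choice with $\mathrm{gain}>0$ and $\mathrm{cost}\le48\kappa\cdot\mathrm{gain}$. It suffices to achieve these two inequalities on average over a random choice.

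Average over independent uniform $c,c',c''\in\mathbb F_p^k$ and put
$$e_0=\mathbb EH(Mc),\qquad e_1=\mathbb EH(Mc'\mid Mc),\qquad e_2=\mathbb EH(Mc''\mid Mc,Mc').$$
Then $e_0\ge e_1\ge e_2$.

*Case 1: $e_0-e_2\ge e_0/(24\kappa)$.* Take $T=(Mc,Mc')$ and $W_T=0$. The average cost is at most $2e_0$, and the average gain is $e_0-e_2$.

*Case 2: $e_0-e_2<e_0/(24\kappa)$.* Take $T=Mc$, $X=Mc'$ and $Y=M(c-c')$. The vectors $c'$ and $c-c'$ are independent and uniform. The Balog–Szemerédi–Gowers bound therefore averages to $3(e_0-e_1)$.

For each $(c,c',t)$, apply the Freiman–Ruzsa theorem to $X$ and $Y$ conditioned on $T=t$, obtaining $W_t$. By (3), on average,
$$H(\bar X\mid T)\le6\kappa(e_0-e_1),\qquad\log|W_T|\le e_1+6\kappa(e_0-e_1).$$
The average cost is thus at most $9e_0/4$.

Now apply (4) conditionally on $T$, with $X'=Mc''$. The subgroup does not depend on $c''$. Hence the average value of $e(M\bmod W_t\mid T=t)$ is at most
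$$12\kappa(e_0-e_1)+(e_1-e_2)\le12\kappa(e_0-e_2)<e_0/2.$$
The average gain exceeds $e_0/2$, which is enough.

Finally, we induct on $|\mathrm{supp}\,M|+|G|$. A positive gain means that $T$ is non-constant or the subgroup is non-zero. In either case, every tuple $(M\bmod W_t\mid T=t)$ is a smaller instance. Apply the induction hypothesis to it, append the resulting function to $T$, and lift the resulting subgroup to $G$. The costs add up to at most $48\kappa\,e(M)$. ∎

### C. Proof of Proposition 1

In this proof, write $h=H(U)+H(V)$ and $L=I(A;U)+I(A;V)$, so that $L\le h$. The case $h=0$ is trivial. If $L=0<h$, run the argument with any number in $(0,h]$ in place of $L$, and let that number tend to zero.

Call $c>0$ *admissible* if there is $C$ such that $\Lambda_A(Ch)\le cL$ for all $U,V$ in all finite $\mathbb F_p$-vector spaces. We must show that the infimum of the admissible constants is at most $1$.

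*Step 1: A walk on the summands.* Let $k$ be even and draw $Z_0$ from the law of $U$. For odd $i$, draw $Z_i$ from the law of $V$ given $U=Z_{i-1}$. For even $i$, draw $Z_i$ from the law of $U$ given $V=Z_{i-1}$.

Put $M_i=(-1)^i(Z_{i-1}+Z_i)$ for $i\in[k]$, and $Z=(Z_0,Z_k)$. Each $M_i$ has the law of $A$ or $-A$, so $\Lambda_{M_i}=\Lambda_A$. The sum $\sum_iM_i=Z_k-Z_0$ is determined by $Z$.

The Markov property gives $H(M\mid Z_0)=kH(A)-kL/2$. Therefore
$$\Phi:=kH(A)-H(M\mid Z)\le kL/2+h.\tag{5}$$
For $J\subseteq[k]$, the sum $\Sigma_J=\sum_{i\in J}M_i$ is determined both by $M_J$ and by $(Z,M_{[k]\setminus J})$. Hence
$$H(\Sigma_J\mid Z)\le I(M_J;M_{[k]\setminus J}\mid Z)\le\Phi.\tag{6}$$

*Step 2: Some constant is admissible.* Choose an even $k$ with $h/L\le k\le h/L+2$. By (5), $\Phi\le3h$ and $\Phi/k\le3L/2$.

Every $\mathbb F_p$-linear combination of the $M_i$ is a combination of $p-1$ subset sums. By (6), its entropy given $Z$ is at most $(p-1)\Phi$. Apply Lemma 4 for each value of $Z$. With $C_0=48\kappa(p-1)$, we obtain $T$ and subgroups $W$, determined by $(Z,T)$, such that
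$$H(T\mid Z)+\mathbb E\log|W|\le C_0\Phi.$$
Each coset $M_i+W$ is determined by $(Z,T)$, and
$$\sum_iI(M_i;Z,T)\le kH(A)-H(M\mid Z,T)\le(1+C_0)\Phi.$$
Taking the best $i$ gives $\Lambda_A(3C_0h)\le\frac32(1+C_0)L$.

*Step 3: Improving the constant.* Suppose that the infimum $c_*$ of the admissible constants exceeds $1$. Put $\delta=(1-1/c_*)/2$, and fix $r\ge1$ with
$$1-\Big(1-\frac1{4c_*}\Big)^r\ge\frac1{c_*}+\delta.$$
Let $c\in[c_*,2c_*]$ be admissible with constant $C$, and let $\xi>0$. Take $k$ to be the least multiple of $2^r$ that is at least $2h/(\xi L)$. By (5),
$$\Phi\le(1+2^r+1/\xi)h,\qquad2\Phi/k\le(1+\xi)L.\tag{7}$$
Put $\lambda=\Lambda_A(2C\Phi)$.

For $s\in[k]$, let $\psi(s)$ be the average of $I(M_i;Z,M_J)$ over all $i$ and all $J\subseteq[k]\setminus\{i\}$ of size $k-s$. The function $\psi$ is non-negative and non-increasing. The chain rule, averaged over all orderings of $[k]$, gives $\sum_s\psi(s)=\Phi$.

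Partition $[k]$ into $\{i\},J_0,J_1,J_2$, and put $Z'=(Z,M_{J_0})$. Given $Z'$, the variable $M_i$ equals a constant minus $\Sigma_{J_1}+\Sigma_{J_2}$. Apply the admissibility of $c$ to this decomposition, for each value of $Z'$. By (6), the resulting coset has expected log-size at most $2C\Phi$. Therefore
$$\lambda\le I(M_i;Z')+c\big[I(M_i;M_{J_1}\mid Z')+I(M_i;M_{J_2}\mid Z')\big].$$
Average over partitions with $|J_1|=s-1$ and $|J_2|=t-1$. For $s+t\le k+1$, this gives
$$\lambda\le\psi(s+t-1)+c\big[\psi(s)+\psi(t)-2\psi(s+t-1)\big].\tag{8}$$

Taking $t=k+1-s$ in (8) yields
$$\psi(s)+\psi(k+1-s)\ge\lambda/c.\tag{9}$$
Taking $t=s+1$ and using monotonicity yields
$$\lambda-\psi(s)\le\Big(1-\frac1{2c}\Big)\big(\lambda-\psi(2s)\big).$$
Iterate the last inequality $r$ times, starting from $\psi(k)\ge0$. By the choice of $r$, we get $\psi(s)\ge\lambda(1/c+\delta)$ for all $s\le k/2^r$.

Now sum $\psi(s)+\psi(k+1-s)$ over $s\le k/2$. Use this improved bound for $s\le k/2^r$, and (9) for the other values. We obtain
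$$\Phi\ge\frac{k\lambda}{2}\Big(\frac1c+2^{1-r}\delta\Big).$$
Together with (7), this shows that
$$\frac{1+\xi}{1/c+2^{1-r}\delta}$$
is admissible. The numbers $r$ and $\delta$ do not depend on $c$ or $\xi$. For $c$ close to $c_*$ and $\xi$ small, the new constant is below $c_*$, a contradiction. Hence $c_*\le1$. ∎
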